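\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{standassumption}{Standing Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mc}{\mathcal}
\newcommand{\op}{\operatorname}
\newcommand{\eps}{\varepsilon}

\title{A multi-batch algorithm for stochastic generalized Nash equilibrium seeking in non-monotone games with affine uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic generalized Nash equilibrium problems whose costs are known functions, affine in a $d$-dimensional random vector with unknown distribution. The pseudo-gradient is continuous but need not be monotone. We propose an algorithm that repeatedly solves a deterministic game and corrects its parameter against a chain of independent batches. Suppose that the random vector is sub-Gaussian with a known variance proxy, and let $\sigma^2$ be the resulting bound on the variance of the sampled pseudo-gradient. Then $O(\sigma^2\eps^{-2}\log^3(2d))$ samples give an equilibrium residual of at most $\eps\le\sigma$ with probability $0.9$, using on average at most $1+d/2$ calls to an exact deterministic solver. This sample size is optimal up to the logarithmic factor, whereas solving the sample average game can require order $d\sigma^2\eps^{-2}$ samples. If only a covariance bound is known, $\tilde O(\sigma^2\eps^{-2}+\sigma\sqrt d\,\eps^{-1})$ samples suffice, with possibly exponentially many solver calls.
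\end{abstract}

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), the decisions of the other agents affect both what an agent pays and what it is allowed to do \cite{FK}. Markets with limited capacity and networks with shared links are standard examples. For convex costs and a compact convex shared feasible set, an equilibrium can be obtained from a variational inequality (VI), which has a solution as soon as the pseudo-gradient is continuous \cite{FP}. If the pseudo-gradient is also strongly monotone and Lipschitz, operator splitting yields distributed algorithms \cite{YP}.

In a stochastic GNEP (SGNEP), the costs are expectations under a distribution that is seen only through samples. Franci and Grammatico \cite{FG} study a damped forward--backward scheme with growing batches for strongly monotone games, and they treat merely monotone games in \cite{FG2}. They also discuss how the use of the samples affects the monotonicity that is needed. This suggests a basic question. Monotonicity makes an equilibrium easier to compute, but is it needed to determine one from few samples?

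For monotone Lipschitz problems, stochastic approximation reaches a residual $\eps$ with $\tilde O(\eps^{-2})$ samples, independently of the dimension \cite{CL,Al}; see also \cite{JLZ}. Gradient schemes for non-monotone games rely on other structural conditions \cite{XS}. Some such condition is unavoidable for them, since general fixed-point problems can require exponentially many evaluations \cite{HPV}. The standard method for arbitrary convex games is sample average approximation (SAA), by which we mean solving the game defined by the empirical distribution \cite{XZ}. Its guarantees come from bounds that hold uniformly over the decisions \cite{SDR}, and they deteriorate with the dimension. This loss is real even in convex optimization \cite{SSSS,Fe}. Its cause is that the computed solution depends on the sampling error and can lie where that error is largest.

In this paper, we show that almost all of this loss can be avoided, without monotonicity, when the costs are known and affine in the uncertainty $\xi\in\RR^d$. The Cournot market with Gaussian demand slopes in \cite{FG} has this form. The dependence on the decisions may be nonlinear. Let $\sigma^2$ be the variance bound defined in Section~\ref{sec:alg}.
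\begin{itemize}
\item For sub-Gaussian $\xi$ with a known variance proxy, $O(\sigma^2\eps^{-2}\log^3(2d))$ samples and $O(d)$ expected calls to a deterministic equilibrium solver suffice (Theorem~\ref{th:main}). Apart from $\sigma$, no parameter of the game enters the bound.
\item If only a bound on the covariance of $\xi$ is known, $\tilde O(\sigma^2\eps^{-2}+\sigma\sqrt d\,\eps^{-1})$ samples suffice, with no restriction on computation (Theorem~\ref{th:var}).
\item In the same class, SAA can need order $d\sigma^2\eps^{-2}$ samples, and every method needs order $\sigma^2\eps^{-2}$ in the worst case (Section~\ref{sec:case}).
\end{itemize}
Thus, in the sub-Gaussian case, finding an equilibrium takes essentially as many samples as estimating the pseudo-gradient at one given point. We are not aware of an earlier bound for this class with polylogarithmic dependence on the dimensions. The results of \cite{CL,Al} are complementary: they need monotonicity but not the affine structure.

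The closest techniques come from adaptive data analysis. Correcting a working model only when it disagrees with the data is the idea of \cite{HR,GRU}. Bounding overfitting by the description length of the answers given by a holdout set is the idea of \cite{DFH,BH}. The general-purpose sample bounds in that literature grow like the square root of the number of adaptive queries \cite{BNS}. We need only the last answer to be accurate. Our new ingredient is a chain of batches in which each batch corrects the previous one, and the number of corrections decreases geometrically along the chain.

\textit{Notation:} Standing Assumptions are in force everywhere, and Assumptions only where they are invoked. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\op{col}$ for vertical stacking. For a closed convex set $C$, $\op{proj}_C$ is the projection and $\op{N}_C$ is the normal cone. Normalizing a zero vector or matrix gives zero. Logarithms are natural unless a base is shown, and $\tilde O$ hides logarithmic factors.

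\section{Generalized Nash equilibrium problem}

\subsection{Equilibrium problem setup}

Each agent $i\in\mc I=\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\RR^{n_i}$. Let $x=\op{col}(x_1,\dots,x_N)\in\RR^n$, and let $x_{-i}$ collect the decisions of the other agents. The collective feasible set is
\[
\mc X=\{x\in\Omega_1\times\dots\times\Omega_N: Ax\le b\},
\]
and $\mc X_i(x_{-i})=\{z_i:(z_i,x_{-i})\in\mc X\}$.

\begin{standassumption}
The sets $\Omega_i$ are compact and convex, and $\mc X$ is nonempty.
\end{standassumption}

The expected cost of agent $i$ is $\JJ_i(x)=\EE[J_i(x,\xi)]$, where $\xi\in\RR^d$ has an unknown distribution with mean $\theta$. A stochastic generalized Nash equilibrium is a point $x^*\in\mc X$ such that, for every $i$, $x_i^*$ minimizes $\JJ_i(\cdot,x^*_{-i})$ over $\mc X_i(x^*_{-i})$.

\begin{standassumption}\label{sa:cost}
For each $i\in\mc I$,
\[
J_i(x,\xi)=c_i(x)+\langle h_i(x),\xi\rangle .
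\]
The functions $c_i$ and $h_i$ are known and differentiable in $x_i$, with partial derivatives continuous in $x$. The function $\JJ_i(\cdot,x_{-i})$ is convex. The mean $\theta$ lies in a known closed convex set $\Theta$, which may be $\RR^d$.
\end{standassumption}

The vector $\xi$ may be any known transformation of the physical uncertainty. For a parameter $y\in\RR^d$, the pseudo-gradient has the form
\[
F(x,y)=\op{col}\big((\nabla_{x_i}J_i(x,y))_{i\in\mc I}\big)=F_0(x)+B(x)y,
\]
with $F_0$ and $B$ continuous and $B(x)\in\RR^{n\times d}$. The pseudo-gradient of the SGNEP is $\FF(x)=F(x,\theta)$.

\subsection{Operator-theoretic characterization}

A variational equilibrium is a solution of $0\in\FF(x)+\op{N}_{\mc X}(x)$. We measure the accuracy of $x\in\mc X$ by
\[
\op{res}(x)=\op{dist}\big(0,\FF(x)+\op{N}_{\mc X}(x)\big).
\]
If $\op{res}(x)\le\eps$, then $\langle\FF(x),z-x\rangle\ge-\eps\|z-x\|$ for all $z\in\mc X$. By convexity, agent $i$ then gains at most $\eps\op{diam}\Omega_i$ from any feasible deviation.

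We reduce the stochastic problem to deterministic ones.

\begin{standassumption}\label{sa:sol}
We are given $\eps_0\ge0$ and a Borel map $\op{sol}:\Theta\to\mc X$, called the solver, such that for all $y\in\Theta$ the point $x=\op{sol}(y)$ satisfies
\[
\op{dist}\big(0,F(x,y)+\op{N}_{\mc X}(x)\big)\le\eps_0 .
\]
\end{standassumption}

The solver may be discontinuous, and it may choose among several equilibria in any way. Its existence does not restrict the game.

\begin{lemma}\label{lem:sol}
A solver with $\eps_0=0$ exists.
\end{lemma}
\begin{proof}
For each $y$, the VI defined by $\mc X$ and $F(\cdot,y)$ has a nonempty compact solution set \cite[Cor.~2.2.5]{FP}. By continuity, the solution correspondence has a closed graph. Since $\mc X$ is compact, it is measurable. A measurable correspondence with nonempty closed values in a Euclidean space has a Borel selection \cite[Th.~18.13]{AB}.
\end{proof}

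\section{Multi-batch generalized Nash equilibrium seeking}\label{sec:alg}

We observe independent copies of $\xi$, under one of two conditions. Neither requires the coordinates of $\xi$ to be independent.

\begin{assumption}\label{as:sg}
For all $w\in\RR^d$, $\EE\, e^{\langle w,\xi-\theta\rangle}\le e^{\|w\|^2/2}$.
\end{assumption}

\begin{assumption}\label{as:var}
For all $w\in\RR^d$, $\EE\langle w,\xi-\theta\rangle^2\le\|w\|^2$.
\end{assumption}

If either condition holds with $w^\top\Sigma w$ in place of $\|w\|^2$ for a known $\Sigma\succ0$, we replace $\xi$ by $\Sigma^{-1/2}\xi$. Define
\[
\sigma(x)=\|B(x)\|_F,\qquad \sigma=\max_{x\in\mc X}\sigma(x).
\]
Under either assumption, $\EE\|F(x,\xi)-\FF(x)\|^2\le\sigma(x)^2$, with equality when $\xi$ has identity covariance.

The point $x=\op{sol}(y)$ has residual at most $\eps_0+\|B(x)(y-\theta)\|$. So $y$ need not be close to $\theta$. It only has to be accurate in the directions that matter at its own equilibrium. We describe these directions by \emph{test matrices}, that is, Borel maps
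\begin{equation}\label{eq:tests}
M_1,\dots,M_p:\RR^d\to\RR^{q\times d},\qquad \|M_a(y)\|_F\le1 .
\end{equation}
For the game, let $\bar y=\op{proj}_\Theta(y)$ and $x(y)=\op{sol}(\bar y)$. We take $p=2$ and
\begin{equation}\label{eq:gametests}
M_1(y)=\frac{B(x(y))}{\sigma(x(y))},\qquad M_2(y)=\frac{(y-\bar y)^\top}{\|y-\bar y\|},
\end{equation}
where $M_2$ is padded with zero rows.

We split $T=(L+1)S$ samples into batches of size $S$, with means $Y_0,\dots,Y_L$, and set
\begin{equation}\label{eq:par}
L=\lfloor\log_2d\rfloor+1,\quad c=\log(16p),\quad \tau^2=\frac{112\,c}{S}.
\end{equation}
Algorithm~\ref{alg} starts from $Y_0$. The vector $u_j$ is the part of $Y_j-Y_{j-1}$ that has not yet been passed to the solver, and we call $j$ its \emph{level}.

\begin{algorithm}
\caption{Multi-batch parameter correction}\label{alg}
Initialization: $y=Y_0$ and $u_j=Y_j-Y_{j-1}$ for $j=1,\dots,L$.\\
Repeat:\\
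(1) Evaluate $M_a=M_a(y)$ for all $a$. If the test $\|M_au_j\|\le\tau$ holds for all $a$ and $j$, stop and return $\hat y=y$.\\
(2) Let $j$ be the smallest level at which a test fails, and let $a$ be the smallest index that fails at this level.\\
(3) Draw $g\sim\mc N(0,I_q)$, independently of the past, until $v=M_a^\top g/\|M_a^\top g\|$ satisfies $\langle v,u_j\rangle\ge\tau/2$.\\
(4) Update $y\leftarrow y+\frac\tau2v$ and $u_j\leftarrow u_j-\frac\tau2v$.
\end{algorithm}

With the matrices in \eqref{eq:gametests}, each execution of (1) calls the solver once. A step has a random direction and a fixed length, so it reveals little about the samples. Moreover, a level influences the run only when all lower levels pass their tests.

Our main result is the following.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:sg} hold. Run Algorithm~\ref{alg} with \eqref{eq:gametests} and \eqref{eq:par}, and let $\hat x=x(\hat y)$. The expected number of solver calls is at most $1+d/2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
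\begin{equation}\label{eq:main}
\op{res}(\hat x)\le\eps_0+\sigma(\hat x)\,\frac{50L+6\sqrt{\log(1/\delta)}}{\sqrt S}.
\end{equation}
In particular, for $0<\eps\le\sigma$, a sample size
\[
T=O\Big(\frac{\sigma^2}{\eps^2}\big(\log^3(2d)+\log(2d)\log(1/\delta)\big)\Big)
\]
gives $\op{res}(\hat x)\le\eps_0+\eps$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:sg}.
\end{proof}

For heavy tails, we use the same iteration but replace the batch means by robust estimates.

\begin{theorem}\label{th:var}
Let Assumption~\ref{as:var} hold and let $0<\eps\le\sigma$. There is an estimator $\hat x\in\mc X$ that uses
\[
T=O\Big(\frac{\sigma^2}{\eps^2}\log^4(2d)+\frac{\sigma\sqrt d}{\eps}\log^{5/2}(2d)\Big)
\]
samples and satisfies $\op{res}(\hat x)\le\eps_0+\eps$ with probability at least $0.9$. It makes finitely many, but possibly exponentially many, solver calls.
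\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:var}.
\end{proof}

The implied constants in both theorems are absolute.

\section{Convergence analysis}

\subsection{Progress of the iteration}

Here the vectors $Y_j$, the threshold $\tau>0$ and the maps \eqref{eq:tests} are arbitrary. Let $K_j$ be the number of steps made so far at level $j$, and let $W_j$ be the sum of their increments $\frac\tau2v$. Thus $u_j=Y_j-Y_{j-1}-W_j$.

\begin{lemma}\label{lem:step}
The following statements hold.
\begin{itemize}
\item[(i)] Each draw in step (3) is accepted with probability at least $1/4$.
\item[(ii)] At all times and for every level $j$,
\begin{equation}\label{eq:energy}
\begin{aligned}
\tfrac14\tau^2K_j&\le2\langle W_j,Y_j-Y_{j-1}\rangle-\|W_j\|^2\\
&\le\|Y_j-Y_{j-1}\|^2 .
\end{aligned}
\end{equation}
\item[(iii)] The algorithm stops almost surely, and for all $a$ we have $\|M_a(\hat y)(\hat y-Y_L)\|\le L\tau$.
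\end{itemize}
\end{lemma}
\begin{proof}
(i) Write $M=M_a$, $u=u_j$ and $e=Mu/\|Mu\|$. Decompose $g=\gamma e+g'$ with $g'\perp e$. Set $s=\|M^\top e\|\le1$ and $R=\|M^\top g'\|$. Then $\gamma$ is standard normal and independent of $R$, and $\EE R^2=\|M\|_F^2-s^2\le1-s^2$.

If $|\gamma|<\|M^\top g\|/2$, then $|\gamma|<R/(2-s)$. Since the density of $|\gamma|$ is at most $\sqrt{2/\pi}$, this has probability at most
\[
\sqrt{\frac2\pi}\,\frac{\sqrt{1-s^2}}{2-s}\le\sqrt{\frac{2}{3\pi}}<\frac12 .
\]
Here we used $(2-s)^2-3(1-s^2)=(2s-1)^2\ge0$. By the symmetry $g\mapsto-g$, the event $\gamma\ge\|M^\top g\|/2$ has probability at least $1/4$. Almost surely $M^\top g\ne0$, and on this event
\[
\langle v,u\rangle=\gamma\|Mu\|/\|M^\top g\|\ge\tau/2 .
\]

(ii) A step at level $j$ decreases $\|u_j\|^2$ by $\tau\langle v,u_j\rangle-\tau^2/4\ge\tau^2/4$. Other steps leave $u_j$ unchanged. The middle term in \eqref{eq:energy} is the total decrease, which is at most the initial value.

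(iii) By (i) and (ii), the algorithm stops almost surely. Every step preserves the identity $y+\sum_ju_j=Y_L$. At termination, $\|M_a(\hat y)u_j\|\le\tau$ for all $j$, and the triangle inequality gives the claim.
\end{proof}

\subsection{Dependence on the samples}\label{sec:sg}

We now let Assumption~\ref{as:sg} hold, take the batch means as $Y=(Y_0,\dots,Y_L)$ and use \eqref{eq:par}. The test matrices are still arbitrary.

The \emph{transcript} $Z$ of a run is the list of triples (level, index, accepted $g$), one for each step. Any finite list $z$ of such triples defines a sequence of updates through step (4), whether or not the algorithm would produce it. The resulting counts $K_j(z)$, sums $W_j(z)$ and final parameter $y(z)$ depend only on $z$ and $Y_0$. In this subsection, $K_j$ and $W_j$ denote the values at $Z$. For $1\le j\le L$, set
\begin{equation}\label{eq:H}
H_j(z)=\log2+\sum_{l=j}^L\big(c+(l-j)\log2\big)K_l(z),
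\end{equation}
and $H_j=H_j(Z)$. The next lemma says that $H_j$ bounds what the run reveals about $Y_j,\dots,Y_L$. Steps at levels below $j$ do not contribute to it.

\begin{lemma}\label{lem:com}
Let $1\le j\le L$ and let $f(z,Y)\ge0$ be measurable. Suppose that, for all fixed $z$ and $Y_0,\dots,Y_{j-1}$, the expectation of $f(z,Y)$ over $Y_j,\dots,Y_L$ is at most $C$. Then
\[
\EE\big[e^{-H_j}f(Z,Y)\big]\le C .
\]
\end{lemma}
\begin{proof}
On single triples, take the product of counting measure on the level and index with the standard Gaussian measure on $g$. Let $\mu$ be the sum, over all lengths, of the corresponding product measures on lists.

Given $Y$, the transcript has a density $\pi(z\mid Y)$ with respect to $\mu$. This density is a product of one factor for each entry and one final factor. The factor of an entry $(l,a,g)$ is zero unless step (2) selects $(l,a)$ and step (3) accepts $g$. In that case it is the inverse of the acceptance probability. The final factor is the indicator that all tests pass.

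Let $\chi$ be the indicator that, in the current state, all tests at levels below $j$ pass. It depends only on the preceding entries and on $Y_0,\dots,Y_{j-1}$. Because step (2) selects the smallest failing level, the factor of an entry with $l<j$ does not depend on $Y_j,\dots,Y_L$ either. By Lemma~\ref{lem:step}(i), the factor of an entry with $l\ge j$ is at most $4\chi$. The final factor is at most $\chi$.

Define $\pi_j$ by keeping the factors with $l<j$, replacing those with $l\ge j$ by $\chi\,2^{-(l-j+2)}/p$, and replacing the final factor by $\chi/2$. Then $\pi_j$ does not depend on $Y_j,\dots,Y_L$. Since $4p\,2^{l-j+2}=e^c\,2^{l-j}$, we have $\pi\le e^{H_j(z)}\pi_j$.

In any state, add the new final factor to the integral of the new factors over all possible next entries. The result is $1$ if $\chi=0$. It is at most $\frac12+\sum_{l\ge j}2^{-(l-j+2)}\le1$ if $\chi=1$. By induction on the length of the list, $\int\pi_j\,d\mu\le1$. Tonelli's theorem and the independence of the batches now give
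\[
\EE\big[e^{-H_j}f(Z,Y)\big]\le\EE\int f(z,Y)\,\pi_j\,d\mu\le C.\qedhere
\]
\end{proof}

We also need a standard bound for quadratic forms; see \cite{HKZ}.

\begin{lemma}\label{lem:quad}
Suppose that $\EE\, e^{\langle w,\zeta\rangle}\le e^{\|w\|^2/2}$ for all $w$. If $M$ is a fixed matrix with operator norm at most $1$, then $\EE\, e^{\|M\zeta\|^2/4}\le2^{\|M\|_F^2/2}$.
\end{lemma}
\begin{proof}
Let $g$ be an independent standard Gaussian vector, and let $s_k$ be the singular values of $M$. Then
\[
\begin{aligned}
\EE\, e^{\|M\zeta\|^2/4}&=\EE\, e^{\langle M^\top g,\zeta\rangle/\sqrt2}\\
&\le\EE\, e^{\|M^\top g\|^2/4}=\prod\nolimits_k(1-s_k^2/2)^{-1/2}.
\end{aligned}
\]
By convexity, $-\log(1-t/2)\le t\log2$ for $t\in[0,1]$, which gives the claim.
\end{proof}

The next lemma is the central estimate. It shows that the counts $K_j$ decrease geometrically with the level, in a weighted sense.

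\begin{lemma}\label{lem:counts}
Let $\omega_j=2^{j-L-1}$ and $V=\sum_{j=1}^L\omega_jK_j$. Then $\EE\, e^{2cV}\le4$.
\end{lemma}
\begin{proof}
Let $j\ge2$. The vector $Y_j-Y_{j-1}$ is independent of $Y_0,\dots,Y_{j-2}$ and satisfies $\EE\, e^{\langle w,Y_j-Y_{j-1}\rangle}\le e^{\|w\|^2/S}$. Taking $w=SW_j(z)/2$, we see that Lemma~\ref{lem:com} applies at level $j-1$, with $C=1$, to
\[
f(z,Y)=\exp\Big(\tfrac S4\big(2\langle W_j(z),Y_j-Y_{j-1}\rangle-\|W_j(z)\|^2\big)\Big).
\]
Since $S\tau^2/16=7c$, \eqref{eq:energy} gives $f(Z,Y)\ge e^{7cK_j}$. Therefore
\[
\EE\, e^{R_j}\le1,\qquad R_j:=7cK_j-H_{j-1}.
\]
For $j=1$, \eqref{eq:energy} gives $7cK_1\le S\|Y_1-Y_0\|^2/4$. Lemma~\ref{lem:quad} with $M=I_d$ and $\zeta=\sqrt{S/2}\,(Y_1-Y_0)$ yields
\[
\EE\, e^{R_1}\le1,\qquad R_1:=\tfrac12(7cK_1-d\log2).
\]

The weights $2\omega_1,\omega_2,\dots,\omega_L$ sum to one. By convexity of the exponential, $\EE\, e^R\le1$ for
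\[
\begin{aligned}
R&:=2\omega_1R_1+\sum\nolimits_{j=2}^L\omega_jR_j\\
&=7cV-\omega_1d\log2-\sum\nolimits_{j=2}^L\omega_jH_{j-1}.
\end{aligned}
\]
By \eqref{eq:H} and $c\ge4\log2$, the coefficient of $K_l$ in the last sum is at most $\omega_l$ times
\begin{equation}\label{eq:series}
\sum_{s\ge0}2^{1-s}(c+s\log2)=4c+4\log2\le5c .
\end{equation}
Hence that sum is at most $\log2+5cV$. Moreover, $\omega_1d=2^{-L}d\le1$. Thus $R\ge2cV-2\log2$, and the claim follows.
\end{proof}

We can now prove an estimation result that does not involve a game.

\begin{proposition}\label{prop:self}
Let Assumption~\ref{as:sg} hold. For any test matrices \eqref{eq:tests}, Algorithm~\ref{alg} with \eqref{eq:par} makes at most $d/2$ steps in expectation. With probability at least $1-\delta$,
\begin{equation}\label{eq:self}
\max_a\|M_a(\hat y)(\hat y-\theta)\|\le\frac{13L\sqrt c+3\sqrt{\log(1/\delta)}}{\sqrt S}.
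\end{equation}
\end{proposition}
\begin{proof}
The number of steps is at most $2^LV\le2dV$. By Lemma~\ref{lem:counts} and Jensen's inequality, $\EE V\le(\log4)/(2c)\le1/4$. This proves the first claim.

Since $\omega_L=1/2$, we have $H_L=\log2+cK_L\le\log2+2cV$, so $\EE\, e^{H_L}\le8$. Let
\[
\Delta=\max_a\|M_a(\hat y)(Y_L-\theta)\|.
\]
Apply Lemma~\ref{lem:com} at level $L$ to
\[
f(z,Y)=\sum\nolimits_a\exp\big(\tfrac S4\|M_a(y(z))(Y_L-\theta)\|^2\big).
\]
By Lemma~\ref{lem:quad} we may take $C=\sqrt2\,p$, so $\EE\, e^{S\Delta^2/4-H_L}\le\sqrt2\,p$. The Cauchy--Schwarz inequality gives
\[
\EE\, e^{S\Delta^2/8}\le(8\sqrt2\,p)^{1/2}\le e^{c/2}.
\]
By Markov's inequality, $S\Delta^2\le4c+8\log(1/\delta)$ with probability at least $1-\delta$. By Lemma~\ref{lem:step}(iii), the left side of \eqref{eq:self} is at most $L\tau+\Delta$. Finally, $\sqrt{112}\,L+2\le13L$ and $\sqrt8\le3$.
\end{proof}

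\begin{proof}[Proof of Theorem~\ref{th:main}]
The number of solver calls is one more than the number of steps, so its expectation is at most $1+d/2$.

Let $\rho$ be the right side of \eqref{eq:self}, suppose that \eqref{eq:self} holds, and let $\bar y=\op{proj}_\Theta(\hat y)$. Since $\theta\in\Theta$, we have $\langle\hat y-\bar y,\hat y-\theta\rangle\ge\|\hat y-\bar y\|^2$. The bound for $M_2$ therefore gives $\|\hat y-\bar y\|\le\rho$. Together with the bound for $M_1$, this yields
\begin{equation}\label{eq:transfer}
\begin{aligned}
\|F(\hat x,\bar y)-\FF(\hat x)\|&\le\|B(\hat x)(\hat y-\theta)\|+\sigma(\hat x)\|\hat y-\bar y\|\\
&\le2\sigma(\hat x)\rho .
\end{aligned}
\end{equation}
By Standing Assumption~\ref{sa:sol}, $\op{res}(\hat x)\le\eps_0+2\sigma(\hat x)\rho$. Here $c=\log32$ and $26\sqrt c<50$, which proves \eqref{eq:main}. The sample size follows from $T=(L+1)S$.
\end{proof}

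\subsection{Uncertainty with finite variance}\label{sec:var}

Under Assumption~\ref{as:var}, batch means need not have exponential moments. We instead choose each $Y_j$ to be accurate in all directions that a run with few steps at levels $j,\dots,L$ can reach. For this we intersect median-of-means slabs, as in \cite{LM}.

\begin{proof}[Proof of Theorem~\ref{th:var}]
\emph{Tests and parameters.} Take $q=1$ and $p=d+1$. Let $M_1(y)^\top,\dots,M_d(y)^\top$ be an orthonormal basis of right singular vectors of $B(x(y))$. The selection theorem used in Lemma~\ref{lem:sol} gives a Borel choice. Let $M_{d+1}(y)=(y-\bar y)^\top/\|y-\bar y\|$. For all $w\in\RR^d$,
\begin{equation}\label{eq:svd}
\|B(x(y))w\|\le\sigma\max_{a\le d}|M_a(y)w| .
\end{equation}
With these tests, each step adds $\pm\frac\tau2M_a(y)^\top$ to $y$, with the sign of $M_a(y)u_j$. The run is therefore determined by $Y_0,\dots,Y_L$.

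Let $c=\log(16p)$, $\kappa=\lceil64c\rceil$ and $S\ge\kappa$. Let $L$ be the largest integer with $2^{L-1}\le\min\{d,S/\kappa\}$. Set
\[
k_j=2^{L-j},\quad r_j^2=\frac{8\kappa k_j}{S},\quad \tau^2=\frac{800(\kappa+d/k_1)}{S}.
\]
We use $L+1$ independent batches of size $S$. Let $Y_0$ be the mean of batch $0$. By Markov's inequality, with probability at least $0.95$,
\begin{equation}\label{eq:Y0}
\|Y_0-\theta\|^2\le20d/S .
\end{equation}

\emph{Reachable directions.} Suppose that $Y_0,\dots,Y_{j-1}$ have been chosen. A \emph{letter} is a triple $(l,a,\pm)$ with $j\le l\le L$ and $1\le a\le p$. A \emph{word} is a finite sequence of letters, with at most $2k_l$ letters of each level $l$.

A word defines a simulated run that starts from $Y_0$. Execute the algorithm at the levels below $j$ until all their tests pass. Then make the step prescribed by the next letter, and repeat. After the last letter, execute the lower levels once more until their tests pass. The run is finite, because each step at a level $l<j$ decreases $\|u_l\|^2$ by at least $\tau^2/4$ and the letters do not change $u_l$. Let $\mc W_j$ contain, for every word, the sum $W_j$, the sum $W_{j+1}$ if $j<L$, and the $p$ vectors $M_a(y)^\top$ at the final parameter. This set depends only on batches $0,\dots,j-1$.

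To count the words, give the letter $(l,a,\pm)$ the weight $2^{-(l-j+2)}/(2p)$, and give a sequence the product of the weights of its letters. The letters have total weight at most $1/2$, so all sequences have total weight at most $2$. By \eqref{eq:series}, each word has weight at least $e^{-5ck_j}$. Hence
\[
|\mc W_j|\le2(p+2)e^{5ck_j}\le e^{6ck_j}.
\]

\emph{Choice of $Y_j$.} From batch $j$, form $\kappa k_j\le S$ disjoint groups of size $\lfloor S/(\kappa k_j)\rfloor\ge S/(2\kappa k_j)$. Let $m_j(w)$ be a median of the group averages of $\langle w,\xi\rangle$. By Chebyshev's inequality, each average differs from $\langle w,\theta\rangle$ by more than $r_j\|w\|$ with probability at most $1/4$. By Hoeffding's inequality, $m_j(w)$ does so with probability at most $e^{-\kappa k_j/8}\le e^{-8ck_j}$. Thus, with probability at least $1-e^{-2ck_j}$, the polyhedron
\[
\{y:|\langle w,y\rangle-m_j(w)|\le r_j\|w\|\text{ for all }w\in\mc W_j\}
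\]
contains $\theta$. Let $Y_j$ be its point of least norm, or $0$ if it is empty. Since $e^c\ge32$, with probability at least $0.9$ we have both \eqref{eq:Y0} and
\begin{equation}\label{eq:slab}
|\langle w,Y_j-\theta\rangle|\le2r_j\|w\|\quad\text{for all }j\ge1,\ w\in\mc W_j .
\end{equation}
We work on this event and run Algorithm~\ref{alg} with these vectors.

\emph{The counts satisfy $K_j\le k_j$ for all $j$.} Suppose not, and consider the first time at which some $K_j$ exceeds $k_j$. At that time $K_l\le2k_l$ for every $l$. So the steps made at levels $j,\dots,L$ form a word, whose simulated run reproduces the actual run up to that time. Hence $W_j\in\mc W_j$. For the same reason, $W_j\in\mc W_{j-1}$ if $j\ge2$.

We use $2st-t^2\le s^2$ with $t=\|W_j\|$. For $j\ge2$, \eqref{eq:energy} and \eqref{eq:slab} give
\[
\tfrac14\tau^2K_j\le(2r_j+2r_{j-1})^2\le25r_j^2\le\tfrac14\tau^2k_j .
\]
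For $j=1$, \eqref{eq:Y0} replaces the bound on $Y_{j-1}$, and we get
\[
\tfrac14\tau^2K_1\le8r_1^2+40d/S\le\tfrac14\tau^2k_1 .
\]
Both cases contradict $K_j>k_j$.

\emph{Accuracy.} It follows that the complete run is one of the simulated runs used to define $\mc W_L$. Thus $M_a(\hat y)^\top\in\mc W_L$ for all $a$. Lemma~\ref{lem:step}(iii) and \eqref{eq:slab} give
\[
|M_a(\hat y)(\hat y-\theta)|\le L\tau+2r_L\le(L+1)\tau .
\]
By \eqref{eq:svd} and the argument for \eqref{eq:transfer}, the point $\hat x=x(\hat y)$ satisfies $\op{res}(\hat x)\le\eps_0+2\sigma(L+1)\tau$. Finally, $d/k_1\le2\max\{1,\kappa d/S\}$, and both $L$ and $\kappa$ are $O(\log(2d))$. Therefore
\[
(L+1)\tau=O\Big(\log^{3/2}(2d)\Big(\frac1{\sqrt S}+\frac{\sqrt d}{S}\Big)\Big).
\]
It suffices to take $S$ equal to a large constant times $\sigma^2\eps^{-2}\log^3(2d)+\sigma\sqrt d\,\eps^{-1}\log^{3/2}(2d)$, rounded up. Since $\eps\le\sigma$, this also ensures $S\ge\kappa$. The claim follows from $T=(L+1)S$.
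\end{proof}

\subsection{Discussion}

Proposition~\ref{prop:self} holds for arbitrary test matrices. It therefore also covers non-variational equilibria, and agents who draw their own samples as in \cite{FG}. Let $F_i$ and $B_i$ be the blocks of $F$ and $B$ that belong to agent $i$.

\begin{corollary}\label{cor:private}
Let Assumption~\ref{as:sg} hold and let $L=\lfloor\log_2(Nd)\rfloor+1$. Suppose that each agent has $(L+1)S$ samples, independent across agents. Suppose also that a Borel map assigns to each $(y_1,\dots,y_N)\in\Theta^N$ a generalized Nash equilibrium, variational or not, of the game with costs $J_i(\cdot,y_i)$. Then, with at most $1+Nd/2$ expected calls to this map, one can find a value $\hat x$ of the map with the following property. With probability at least $1-\delta$, no agent $i$ can decrease $\JJ_i$ through a feasible deviation by more than
\[
\op{diam}(\Omega_i)\,\|B_i(\hat x)\|_F\,\frac{26L\sqrt{\log(32N)}+6\sqrt{\log(1/\delta)}}{\sqrt S}.
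\]
\end{corollary}
\begin{proof}
The stacked samples satisfy Assumption~\ref{as:sg} in $\RR^{Nd}$. Call the map at the projections $\bar y_i=\op{proj}_\Theta(y_i)$. For each agent, use the two tests \eqref{eq:gametests}, with $B_i$ in place of $B$, acting on the $i$-th block. Thus $p=2N$. Let $\rho$ be the corresponding right side of \eqref{eq:self}. Proposition~\ref{prop:self} and the argument for \eqref{eq:transfer} give, for all $i$,
\[
\|F_i(\hat x,\bar y_i)-F_i(\hat x,\theta)\|\le2\|B_i(\hat x)\|_F\,\rho .
\]
First-order optimality gives $\langle F_i(\hat x,\bar y_i),z_i-\hat x_i\rangle\ge0$ for all $z_i\in\mc X_i(\hat x_{-i})$. Convexity of $\JJ_i(\cdot,\hat x_{-i})$ completes the proof.
\end{proof}

In this version, every test and every step uses the samples of a single agent. Besides solving the deterministic game, the agents only have to agree on which failing test is served next.

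The proofs of Theorems~\ref{th:main} and~\ref{th:var} do not use convexity of the costs, which serves only to interpret the residual. For $N=1$, they give approximate stationary points of nonconvex programs with affine uncertainty.

Our bounds count samples and solver calls. They do not bound the cost of a call, which can be exponential for a general game \cite{HPV}. The solver is called only on $\Theta$, however. If the games with parameters in $\Theta$ are computationally tractable, Theorem~\ref{th:main} multiplies the expected solver cost by only $O(d)$. The numerical constants have not been optimized.

\section{Case study and lower bounds}\label{sec:case}

We first compare Algorithm~\ref{alg} with SAA on a two-agent game without shared constraints that can be solved in closed form. Agent $1$ takes positions $x_1$ in $d$ markets, with $\|x_1\|\le1$. Agent $2$ chooses an output $x_2\in[-1,1]$, whose price depends on these positions. For $\eta\in\{0,1\}$, the costs are
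\[
\begin{aligned}
J_1(x,\xi)&=\tfrac\eta2\|x_1\|^2-\langle\xi,x_1\rangle/\sqrt d,\\
J_2(x,\xi)&=\tfrac12x_2^2-x_2\langle\xi,x_1\rangle .
\end{aligned}
\]
Here $\sigma(x)^2=1+\|x_1\|^2$, so $\sigma^2=2$. Let $\Theta=\RR^d$ and $\xi\sim\mc N(0,I_d)$. Then $\FF(x)=\op{col}(\eta x_1,x_2)$.

\begin{proposition}\label{prop:saa}
With probability at least $1-e^{-d/4}$, the sample average game built from $T$ samples has a unique equilibrium $x$, and
\[
\op{res}(x)\ge
\begin{cases}
\min\{1,\sqrt{d/(4T)}\}&\text{if }\eta=0,\\
\min\{1,\sqrt d/(4T)\}&\text{if }\eta=1.
\end{cases}
\]
\end{proposition}
\begin{proof}
Let $\bar\xi$ be the sample mean. The variable $T\|\bar\xi\|^2$ is chi-squared with $d$ degrees of freedom, so
\[
\begin{aligned}
\PP\big(T\|\bar\xi\|^2\le d/4\big)&\le e^{3d/8}\,\EE\, e^{-3T\|\bar\xi\|^2/2}\\
&=e^{3d/8}2^{-d}\le e^{-d/4}.
\end{aligned}
\]
For $\bar\xi\ne0$, agent $1$ has a unique best response, which does not depend on $x_2$. It is $\bar\xi/\|\bar\xi\|$ if $\eta=0$, and the projection of $\bar\xi/\sqrt d$ onto the unit ball if $\eta=1$. Agent $2$ then plays $x_2=\min\{1,\langle\bar\xi,x_1\rangle\}$. This equals $\min\{1,\|\bar\xi\|\}$ in the first case and $\min\{1,\|\bar\xi\|^2/\sqrt d\}$ in the second. Since $x_2>0$, the normal cone of $[-1,1]$ at $x_2$ contains only nonnegative numbers. Hence $\op{res}(x)\ge x_2$.
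\end{proof}

For $\eps<1$, SAA therefore needs order $d/\eps^2$ samples when $\eta=0$. It needs order $\sqrt d/\eps$ samples even when $\eta=1$, where the true pseudo-gradient is the identity. In both cases, Algorithm~\ref{alg} needs $O(\eps^{-2}\log^3(2d))$ samples at any fixed confidence.

The classical two-point argument shows that only logarithmic factors can be removed from Theorem~\ref{th:main}.

\begin{proposition}\label{prop:lower}
Consider one agent with $\mc X=[-\sigma,\sigma]$, $J(x,\xi)=x^2/2-\sigma\xi x$ and $\xi\sim\mc N(\theta,1)$. For every estimator $\hat x$ based on $T$ samples, there is $\theta\in\{\pm1/(2\sqrt T)\}$ for which $\op{res}(\hat x)\ge\sigma/(2\sqrt T)$ with probability at least $1/4$.
\end{proposition}
\begin{proof}
For both values of $\theta$, $\op{res}(x)=|x-\sigma\theta|$. So no point has residual below $\sigma/(2\sqrt T)$ for both. The two laws of the sample have Kullback--Leibler divergence $1/2$, and hence total variation distance at most $1/2$ by Pinsker's inequality. The two success probabilities therefore sum to at most $3/2$.
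\end{proof}

\section{Conclusion}

When the costs are known and affine in a sub-Gaussian uncertainty with a known variance proxy, monotonicity is not needed for a nearly optimal sample size. A stochastic generalized Nash equilibrium problem then reduces to $O(d)$ deterministic ones on average, using a factor $O(\log^3(2d))$ more samples than the estimation of a single pseudo-gradient. Under a covariance bound alone, the same sample size holds up to logarithmic factors once $\eps\le\sigma/\sqrt d$, although our estimator for that case is not efficient. We do not know whether the logarithmic factors, or the term $\sigma\sqrt d/\eps$ in Theorem~\ref{th:var}, are necessary.

\end{document}
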